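# Sharp convergence of annealed non-reversible jump algorithms towards their ideal counterparts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trans-dimensional samplers can switch models through $T$ annealing steps. The aim is to imitate an ideal sampler which knows the posterior model probabilities and draws parameters from their exact conditional distributions. Gagnon and Doucet (2021) proved that their non-reversible jump algorithm converges weakly to this ideal sampler as $T\to\infty$. Their theorem gives no rate, and it assumes a consistent acceptance ratio and uniformly ergodic bridging chains. In this paper, we prove convergence in total variation assuming only a common support, irreducibility and aperiodicity. Under spectral gap and moment conditions, we then determine how many iterations are needed to tell the two samplers apart. This number is of order $\sqrt T$ when two neighbouring models have the same posterior probability. Otherwise the noise in the acceptance ratio cancels, and the number is at least of order $T^2$ for the whole chain and $T^4$ for the model indicator. These exponents are attained. For light-tailed log density ratios and in the absence of ties, a schedule that pauses at both ends makes it exponentially large in $\sqrt T$.

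## 1 Introduction

Bayesian model selection requires sampling from a distribution $\pi$ on $\bigcup_{k\in\mathcal K}\{k\}\times\mathbb R^{d_k}$, where $k$ is a model indicator. The standard tool is the reversible jump (RJ) algorithm of Green (1995). For nested models, Gagnon and Doucet (2021) introduced non-reversible jump (NRJ) algorithms. These carry a direction $\nu\in\{-1,1\}$, propose model $k+\nu$, and reverse $\nu$ upon rejection. The *ideal* NRJ draws the new parameters from $\pi(\,\cdot\mid k+\nu)$ and accepts with probability $1\wedge\pi(k+\nu)/\pi(k)$. It can rarely be implemented, but it can be approximated by inserting $T$ annealing steps between the two models, as proposed by Karagiannis and Andrieu (2013).

Theorem 1 of Gagnon and Doucet (2021) states that the annealed chain converges weakly to the ideal chain as $T\to\infty$. It has three assumptions:

1. the annealed acceptance ratio converges to $\pi(k+\nu)/\pi(k)$;
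2. the Metropolis–Hastings (MH) chains at the ends of each bridge are uniformly ergodic;
3. their proposal densities, and the ratios of these densities, are bounded.

The first is a substantial part of the conclusion, and the second excludes random walk proposals on $\mathbb R^d$. Gagnon (2021) applies the same technique to informed RJ.

Our first objective is to remove these restrictions. We drop the third assumption, weaken the second to irreducibility and aperiodicity, and keep from the first only the common support that it implies. The convergence is strengthened to total variation. It also holds for the multiple-path algorithm based on Andrieu et al. (2018), uniformly in the number of paths.

Our second objective is to find the exact speed of convergence. Under spectral gap and moment conditions, we obtain the following orders.

| Situation | Iterations needed to distinguish the annealed and ideal samplers |
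|---|---|
| $\pi(k)=\pi(k+1)$ for some $k$ (a *tie*) | $T^{1/2}$ |
| No tie | $T^2$ |
| No tie, only $(k,\nu)$ is observed | $T^4$ |
| No tie, schedule constant near its ends, light tails | at least $e^{c\sqrt T}$ |

The first three orders are exact whenever an explicit constant is non-zero. In the first two cases we identify the limiting total variation distance at the critical run length.

The closest recent work is that of Patel, Campbell and Bouchard-Côté (2026) on annealed importance sampling (AIS; Neal, 2001). For general annealing paths, they prove consistency of the log weight under local stationarity, moment and uniformity conditions. Under uniform drift, minorisation and Lipschitz conditions, they obtain a central limit theorem at rate $T^{-1/2}$, geometric mixing and an $O(1/T)$ bound on the bias of the marginals. An earlier central limit theorem, for product targets, is in Beskos et al. (2014). Guo et al. (2025) and He et al. (2026) give bounds without a spectral gap, in terms of the action of the path, for Langevin dynamics and discrete spaces respectively.

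These works concern one annealing run. Inserting a noise level $T^{-1/2}$ into a perturbation argument such as that of Alquier et al. (2016) bounds the error per iteration by $O(T^{-1/2})$. We show that this is the right order only in the presence of a tie. A related cancellation of noise, between the penalty method and an inexact version of it, was found by Nicholls et al. (2012).

Section 2 describes the samplers. Section 3 presents the convergence result and Section 4 the rates. The constants are computed for a Gaussian example in Section 5, and Section 6 contains a discussion. Proofs are gathered in Section 7.

## 2 Annealed and ideal samplers

### 2.1 Non-reversible jump schemes and their flows

Let $\mathcal K$ be an interval of integers with at least two elements, on which $\pi(k)>0$. Write $\pi_k:=\pi(\,\cdot\mid k)$ and $\bar\pi:=\pi\otimes\mathcal U\{-1,1\}$. The state is $\xi=(k,\mathbf x,\nu)$, and we call $(k,\nu)$ its *label*. We use $\|\cdot\|$ for the total mass norm of a signed or complex measure, so the total variation (TV) distance is $\frac12\|\cdot\|$.

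With probability $\tau\in[0,1)$, an NRJ updates $\mathbf x$ using a $\pi_k$-invariant kernel. This kernel is the same for all the samplers that we compare. Otherwise, the NRJ attempts to switch to model $k+\nu$. Attempts to leave $\mathcal K$ are rejected.

A *flow* on the edge $e=\{k,k+1\}$ is a measure $J(d\mathbf x,d\mathbf y)$ whose marginals satisfy $J^{(1)}\le\pi(k)\pi_k$ and $J^{(2)}\le\pi(k+1)\pi_{k+1}$. It defines the model switches as follows.

- From $(k,\mathbf x,1)$, move to $(k+1,\mathbf y,1)$ according to the sub-probability kernel $J(d\mathbf x,d\mathbf y)/[\pi(k)\pi_k(d\mathbf x)]$.
- From $(k+1,\mathbf y,-1)$, move to $(k,\mathbf x,-1)$ according to $J(d\mathbf x,d\mathbf y)/[\pi(k+1)\pi_{k+1}(d\mathbf y)]$.
- With the remaining probability, keep the model and parameters and reverse $\nu$.

The ideal kernel $P_{\rm ideal}$ has flows
$$J_{\rm ideal}:=[\pi(k)\wedge\pi(k+1)]\;\pi_k\otimes\pi_{k+1}.$$

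**Proposition 1 (Comparison of flows).** *A kernel defined by flows leaves $\bar\pi$ invariant. Consider two such chains started from $\bar\pi$, whose flows differ by $D_e$ on edge $e$. The TV distance $d(m)$ between their laws up to iteration $m$ satisfies*
$$d(1)=\frac{1-\tau}{4}\sum_e\big(2\|D_e\|+\|D_e^{(1)}\|+\|D_e^{(2)}\|\big),\qquad d(m)\le m\sum_e\|D_e\|.$$

### 2.2 Annealed model switches

Fix an edge and set $a:=\pi(k)$ and $b:=\pi(k+1)$. The diffeomorphism of the jump identifies $(\mathbf x,\mathbf u_{k\mapsto k+1})$ with $(\mathbf y,\mathbf u_{k+1\mapsto k})$, where the $\mathbf u$'s are auxiliary variables with densities $q_{k\mapsto k+1}$ and $q_{k+1\mapsto k}$. Call this common point $z$, and write $\mathbf x=X(z)$ and $\mathbf y=Y(z)$. The two ends of the bridge are the following distributions of $z$:
$$\mu_0:=\pi_k\otimes q_{k\mapsto k+1},\qquad\mu_1:=\pi_{k+1}\otimes q_{k+1\mapsto k}.$$
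We assume throughout that they have the same null sets, and we restrict $z$ to the set where both densities are positive. For $s\in[0,1]$, define
$$\ell:=\log\frac{d\mu_1}{d\mu_0},\qquad\psi(s):=\log\mu_0(e^{s\ell}),\qquad\mu_s:=e^{s\ell-\psi(s)}\mu_0.$$
Set $\ell_s:=\ell-\mu_s(\ell)$ whenever the mean exists, which it does for $0<s<1$.

Let $M_s$ be a $\mu_s$-reversible Markov kernel, and let $0=\gamma_0\le\dots\le\gamma_T=1$ be a schedule with increments $\Delta_t:=\gamma_{t+1}-\gamma_t$. We abbreviate $\mu_{[t]}:=\mu_{\gamma_t}$ and $M_{[t]}:=M_{\gamma_t}$.

An upward switch draws the auxiliary variable to form $Z_0$, and then draws $Z_t\sim M_{[t]}(Z_{t-1},\cdot)$ for $t=1,\dots,T-1$. It accepts $Y(Z_{T-1})$ with probability $1\wedge(b/a)e^W$, where
$$W:=\sum_{t=0}^{T-1}\Delta_t\,\ell(Z_t)=\sum_{t=0}^{T-1}w_t(Z_t),\qquad w_t:=\log\frac{d\mu_{[t+1]}}{d\mu_{[t]}}.$$
The ratio $(b/a)e^W$ involves only unnormalised densities. A downward switch applies the same kernels in the opposite order and uses the inverse ratio. This is Algorithm 2 of Gagnon and Doucet (2021), and we denote its kernel by $P_T$.

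Let $F$ be the law of $(Z_0,\dots,Z_{T-1})$ in an upward switch with $Z_0\sim\mu_0$. Let $B$ be its law in a downward switch with $Z_{T-1}\sim\mu_1$. Using reversibility once per step gives the classical identity $B=e^WF$ (Crooks, 1998; Neal, 2001). Hence $P_T$ is defined by the flows
$$J_T:=\text{image of }\ aF\wedge bB=(a\wedge be^W)F\ \text{ under }\ (X(Z_0),Y(Z_{T-1})).\tag{1}$$

Algorithm 3 of Gagnon and Doucet (2021) uses $N$ paths and chooses between two branches with equal probability. The first branch generates $N$ independent paths from the current parameters and selects one in proportion to its acceptance ratio. It then uses the average of the $N$ ratios as acceptance ratio. The second branch generates one path, and then $N-1$ reverse paths from the proposed parameters. Its acceptance ratio is the inverse of the average ratio of these $N-1$ paths and of the first path reversed.

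## 3 Convergence towards ideal NRJ

Let $d_T(m)$ be the TV distance between the laws of $(\xi(0),\dots,\xi(m))$ under $P_T$ and $P_{\rm ideal}$, both started from $\bar\pi$. Let $d_{T,N}(m)$ be the same distance for the algorithm with $N$ paths. We say that $M_s$ is *ergodic* if $\|M_s^n(z,\cdot)-\mu_s\|\to0$ for $\mu_s$-almost every $z$.

**Assumption 1.** *On every edge, $s\mapsto M_s(z,\cdot)$ is continuous in TV on $[0,1]$ for $\mu_0$-almost every $z$, and $M_s$ is ergodic for Lebesgue-almost every $s$.*

This assumption involves no rate, no uniformity and no moment. For the kernels in the theorem of Gagnon and Doucet (2021), it follows from the usual conditions for an MH algorithm to converge.

**Proposition 2.** *Suppose that the $M_s$ are MH kernels with a proposal that does not depend on $s$. If $M_1$ is $\varphi$-irreducible and aperiodic on every edge, then Assumption 1 holds.*

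Each annealing step creates an error of order $\Delta_t$, so the errors add up to a quantity of order one. However, each error is centred, and the steps that follow it damp it. This damping is enough, however slow it may be.

**Theorem 1 (Convergence in total variation).** *Suppose that Assumption 1 holds and that $\max_t\Delta_t\to0$ on every edge as $T\to\infty$. Then $W\to0$ in probability under $F$ and under $B$, and for every $m$,*
$$d_T(m)\to0\qquad\text{and}\qquad\sup_{N\ge1}d_{T,N}(m)\to0.$$

The set $\mathcal K$ may be infinite here. For the schedule $\gamma_t=t/T$ used by Gagnon and Doucet (2021), Theorem 1 contains their result. Indeed, their first assumption forces $\mu_0$ and $\mu_1$ to have the same null sets, since otherwise one of the two acceptance ratios vanishes with a probability bounded away from zero. Their second assumption implies the hypothesis of Proposition 2. Finally, TV convergence for every $m$ implies weak convergence of the chains.

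Ergodicity cannot simply be omitted. If every $M_s$ is the identity, then $P_T$ does not depend on $T$.

## 4 About the speed of convergence

### 4.1 Behaviour of one annealed path

To obtain rates we need a quantitative assumption.

**Assumption 2.** *The set $\mathcal K$ is finite, and on every edge:*

*(a) for all $s\in[0,1]$, $M_s$ is ergodic and has norm at most $\rho<1$ on the centred functions of $L^2(\mu_s)$;*

*(b) $\mu_0(|\ell|^p)+\mu_1(|\ell|^p)<\infty$ for some $p>2$;*

*(c) $\gamma_t=\Gamma(t/T)$, where $\Gamma\in\mathcal C^1[0,1]$ is non-decreasing, $\Gamma(0)=0$ and $\Gamma(1)=1$.*

Since the kernels are reversible, (a) holds under geometric ergodicity with a rate that is uniform in $s$ (Roberts and Rosenthal, 1997). Define
$$g_s:=\sum_{n\ge0}M_s^n\ell_s,\qquad V(s):=\mu_s(\ell_s^2)+2\mu_s(\ell_s\,M_sg_s),\qquad\sigma_e^2:=\int_0^1\Gamma'(u)^2\,V(\Gamma(u))\,du.$$
The spectral theorem gives $V(s)\ge\frac{1-\rho}{1+\rho}\mu_s(\ell_s^2)$. Hence $\sigma_e>0$ unless $\mu_0=\mu_1$.

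From now on, $C$ and $c$ are positive constants that do not depend on $T$ or $m$ and may change from line to line. Our remainder terms are of order
$$\eta_T:=\begin{cases}T^{-p'}&\text{for any fixed }p'\in(1,p/2),\text{ in general},\\ e^{-c\sqrt T}&\text{if }(\mu_0+\mu_1)(e^{\theta|\ell|})<\infty\text{ on every edge for some }\theta>0,\\ e^{-cT}&\text{if }\ell\text{ is bounded on every edge}.\end{cases}\tag{2}$$

**Proposition 3.** *Under Assumptions 1 and 2, the following hold on every edge.*

*(a) For each fixed $x>0$, $F(|W|>x)+B(|W|>x)\le C\eta_T$.*

*(b) There are centred functions $f_T\in L^2(\mu_1)$ such that $Tf_T\to-\Gamma'(1)g_1$ in $L^2(\mu_1)$ and*
$$\big\|{\rm Law}_F(Z_0,Z_{T-1})-\mu_0\otimes[(1+f_T)\mu_1]\big\|\le C\eta_T.$$
*If $\Gamma$ is constant near 1, then $\|f_T\|_2\le C\eta_T$.*

*(c) Under $F$, $\sqrt T\,W\Rightarrow\mathcal N(0,\sigma_e^2)$. Moreover, $F(|W|>x)\le C/(Tx^2)$ for all $x\in(0,1]$.*

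The normal limit in (c) and the order $1/T$ in (b) agree with the results of Patel et al. (2026). We include proofs because our hypotheses are different, and because we need the first-order term in (b) and the small remainders.

### 4.2 Targets with tied models

Let $d_T^{\rm lab}(m)\le d_T(m)$ be the TV distance between the laws of the labels up to iteration $m$. Let $\Phi$ be the standard normal distribution function.

When $a=b$, the ideal sampler never rejects a switch across the edge. The annealed sampler rejects with probability $\mathbb E_F(1-e^W)_+$, so the noise in $W$ is visible at first order.

**Theorem 2 (Rate in the presence of ties).** *Suppose that Assumptions 1 and 2 hold, and let*
$$\Lambda:=(1-\tau)\,\Phi'(0)\sum_{e=\{k,k+1\}:\ \pi(k)=\pi(k+1)}\pi(k)\,\sigma_e.$$
*Then $\sqrt T\,d_T(1)\to\Lambda$. If $m/\sqrt T\to x\in(0,\infty)$, both $d_T(m)$ and $d_T^{\rm lab}(m)$ converge to $1-e^{-\Lambda x}$.*

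### 4.3 Targets without ties

When $a<b$, the factor $a\wedge be^W$ in (1) equals $a$ unless $W$ has a large deviation. The noise therefore disappears from the flow. This also applies to downward moves, even though their acceptance ratio fluctuates by $T^{-1/2}$, because they share the same flow. What remains is the bias of the endpoint on the side of the more probable model.

For an edge $e$ without a tie, let $i_e$ be its less probable model and $j_e$ its more probable one, and set $r_e:=\pi(i_e)/\pi(j_e)<1$. Define $G_e\in L^2(\pi_{j_e})$ by
$$G_e:=\begin{cases}\Gamma'(1)\,\mathbb E_{\mu_1}[g_1\mid Y]&\text{if }j_e=k+1,\\-\Gamma'(0)\,\mathbb E_{\mu_0}[g_0\mid X]&\text{if }j_e=k.\end{cases}$$
Norms of $G_e$ are taken with respect to $\pi_{j_e}$.

**Theorem 3 (Rates in the absence of ties).** *Suppose that Assumptions 1 and 2 hold and that $\pi(k)\ne\pi(k+1)$ on every edge.*

*(a) We have $T\,d_T(1)\to\frac34(1-\tau)\sum_e\pi(i_e)\|G_e\|_1$.*

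*(b) If $p>4$ and $m/T^2\to x\in(0,\infty)$, then*
$$d_T(m)\to2\Phi\big(\tfrac12\sqrt{x\mathcal I}\big)-1,\qquad\text{where}\quad\mathcal I:=\frac{1-\tau}2\sum_e\pi(i_e)\,\frac{2-r_e}{1-r_e}\,\|G_e\|_2^2.$$

*(c) If $p>8$, then $d_T^{\rm lab}(m)\le C\sqrt m/T^2$ for all $m$ and $T$. Suppose in addition that $G_e\ne0$ for some edge such that $j_e$ is a local mode of $\pi(k)$. Then $d_T^{\rm lab}(m)\to1$ whenever $m/T^4\to\infty$.*

*(d) If $\Gamma$ is constant near 0 and near 1 on every edge, then $d_T(m)\le Cm\,\eta_T$ for all $m$ and $T$.*

By (c), any statistic computed from $o(T^4)$ values of the model indicator has asymptotically the same distribution as under the ideal sampler. This includes estimated model probabilities and estimated effective sample sizes.

## 5 A Gaussian example

We use a two-model version of the target in Section 5.1 of Gagnon and Doucet (2021). The distributions $\pi_1$ and $\pi_2$ are standard normal on $\mathbb R$ and $\mathbb R^2$. The additional coordinate $u$ is proposed from $\mathcal N(0,\varsigma^2)$ with $\varsigma\ne1$. We take $M_s(z,\cdot):=\mu_s$ and $\gamma_t:=t/T$. Up to an additive constant, $\ell=-(1-\varsigma^{-2})u^2/2$. Under $\mu_s$, the variable $u$ is centred normal with precision $(1-s)\varsigma^{-2}+s$.

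If $\pi(1)=\pi(2)$, integrating $V(s)=\mu_s(\ell_s^2)$ gives $\sigma_e^2=(\varsigma-\varsigma^{-1})^2/2$, so $\Lambda>0$. If instead $r:=\pi(1)/\pi(2)<1$, then
$$G_e=-\tfrac12(1-\varsigma^{-2})(u^2-1),\qquad\mathcal I=\frac{(1-\tau)\,\pi(1)\,(2-r)\,(1-\varsigma^{-2})^2}{4(1-r)}>0.$$
The orders $T^{1/2}$, $T^2$ and $T^4$ are thus all attained. Since $\ell$ has an exponential moment, a schedule as in Theorem 3(d) gives $d_T(m)\le Cme^{-c\sqrt T}$ when $r<1$.

## 6 Discussion

### 6.1 Implementation aspects

In the absence of ties and for large $T$, the variance of the annealed ratio is not what separates the sampler from its ideal version. The leading error is the lag of the path behind $\mu_s$ at one end of the bridge. It is removed by spending a fixed fraction of the $T$ steps at each end, which only requires changing the schedule.

These conclusions are asymptotic for a fixed target, and the constants deteriorate as $r_e\to1$. We expect an edge with $|\log r_e|$ of order $\sigma_e/\sqrt T$ to behave like a tie, but we have not proved a statement that is uniform in this regime.

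### 6.2 Possible directions for future research

A uniform statement of this kind would allow $T$ and the number of models to grow together. It would also be useful to find the joint rate in $N$ and $T$ for the multiple-path algorithm. Finally, our results concern long but finite runs. Convergence of asymptotic variances at a given rate is a separate question that we do not address.

## 7 Supplementary material

Section 7.1 contains the proofs for Sections 2 and 3. Theorems 2 and 3 are deduced from Proposition 3 in Section 7.2, and Proposition 3 is proved in Section 7.3. Throughout, we append a step $Z_T\sim M_1(Z_{T-1},\cdot)$ to the forward path and write $F_t$ for the law of $Z_t$.

### 7.1 Proofs of Propositions 1 and 2 and of Theorem 1

**Proof of Proposition 1.** Parameter updates preserve $\bar\pi$. During a switch, the mass arriving at $(k+1,d\mathbf y,1)$ is $\frac12J^{(2)}$ from accepted moves and $\frac12[\pi(k+1)\pi_{k+1}-J^{(2)}]$ from rejections at $(k+1,\mathbf y,-1)$. These add up to the mass under $\bar\pi$. The other direction is symmetric, and the ends of $\mathcal K$ correspond to $J=0$.

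The accepted and rejected moves from the label $(k,1)$ contribute $\frac{1-\tau}4(\|D_e\|+\|D_e^{(1)}\|)$ to $d(1)$. Those from $(k+1,-1)$ contribute $\frac{1-\tau}4(\|D_e\|+\|D_e^{(2)}\|)$. Replacing one kernel by the other, one iteration at a time, and using invariance gives $d(m)\le m\,d(1)$. ∎

**Proof of Proposition 2.** The Hastings ratio of $M_s$ is that of $M_0$ multiplied by $e^{s(\ell(z')-\ell(z))}$. Continuity in $s$ follows by dominated convergence. This formula also shows that, for each $z$, the measures $\frac12[\delta_z+M_s(z,\cdot)]$ have the same null sets for all $s$. Hence every $M_s$ is irreducible. By Theorem 1 of Tierney (1994), $\mu_s$ is the only invariant distribution of $M_s$, and $M_s$ is ergodic if it is aperiodic.

If $\mu_0=\mu_1$, all the kernels agree almost everywhere with $M_1$, and there is nothing more to prove. Otherwise the $\mu_s$ are distinct. A periodic $M_s$ has no holding probability at almost every point, so it agrees almost everywhere with the proposal kernel. By uniqueness of the invariant distribution, this happens for at most one $s$. ∎

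We record two consequences of Assumption 1, which follow by dominated convergence. If $\varrho\ll\mu_0$ is a finite complex measure, then $\varrho M_s\ll\mu_0$ and $s\mapsto\varrho M_s$ is continuous in norm. Also, for each $n$,
$$(s,s_1,\dots,s_n)\mapsto\mu_s\otimes M_{s_1}\otimes\dots\otimes M_{s_n}\quad\text{is continuous in norm on }[0,1]^{n+1}.\tag{3}$$
We set $H_n(s):=\int\mu_s(dz)\,\|M_s^n(z,\cdot)-\mu_s\|$. This is continuous in $s$, and it decreases to 0 as $n\to\infty$ when $M_s$ is ergodic.

**Proof of Theorem 1.** Fix an edge. Lemma 1, stated after this proof, gives $\max_t\|F_t-\mu_{[t]}\|\to0$ and $W\to0$ in $F$-probability. Therefore
$$\|F-B\|=\mathbb E_F|e^W-1|=2\,\mathbb E_F(1-e^W)_+\to0,$$
and $W\to0$ under $B$ as well.

Choose $s\in(0,1)$ with $M_s$ ergodic, and $t=t(T)$ with $\gamma_t\to s$. By the Markov property and (3), for fixed $n$,
$$\|{\rm Law}_F(Z_0,Z_{T-1})-\mu_0\otimes F_{T-1}\|\le\|{\rm Law}_F(Z_t,Z_{t+n})-F_t\otimes F_{t+n}\|\to H_n(s).$$
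Since $n$ is arbitrary and $F_{T-1}\to\mu_1$, the law of $(Z_0,Z_{T-1})$ converges in norm to $\mu_0\otimes\mu_1$. As $\|aF\wedge bB-(a\wedge b)F\|\le b\|F-B\|$, equation (1) gives $\|J_T-J_{\rm ideal}\|\to0$.

Now consider the algorithm with $N$ paths. Given a path $\mathbf z$, generate $N-1$ further independent upward paths from $X(z_0)$, and let $\bar R$ be the average of $e^W$ over all $N$ paths. By exchangeability, the measure of the path that is selected and accepted in the first branch of an upward move is
$$aF(d\mathbf z)\,\mathbb E\Big[\frac{e^{W(\mathbf z)}}{\bar R}\Big(1\wedge\frac{b\bar R}a\Big)\,\Big|\,\mathbf z\Big]=B(d\mathbf z)\,\mathbb E[\,b\wedge(a/\bar R)\mid\mathbf z\,].$$
The right-hand side is also the measure of the accepted path in the second branch of a downward move.

We have $|b\wedge(a/x)-a\wedge b|\le b\,(1\wedge|x-1|)$ for $x>0$. When $\mathbf z\sim F$, each of the $N$ paths has law $F$, so $\mathbb E|\bar R-1|\le\|F-B\|$. The displayed measure is therefore within $2b\|F-B\|$ of $(a\wedge b)B$. Symmetrically, the two remaining branches share a measure that is within $2a\|F-B\|$ of $(a\wedge b)F$. The algorithm is thus defined by a flow, which converges to $J_{\rm ideal}$ uniformly in $N$.

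Every flow on $\{k,k+1\}$ has mass at most $\pi(k)$. Dominated convergence over the edges and Proposition 1 complete the proof. ∎

The next lemma is an adiabatic theorem without a gap condition, in the spirit of Avron and Elgart (1999).

**Lemma 1.** *Under the hypotheses of Theorem 1, $\max_{t\le T}\|F_t-\mu_{[t]}\|\to0$ and $W\to0$ in $F$-probability.*

**Proof.** The function $\psi$ is continuous on $[0,1]$ and smooth on $(0,1)$. Since $\int_0^1|\ell|e^{s\ell}ds=|e^\ell-1|$,
$$\int_0^1\mu_s(|\ell_s|)\,ds\le2e^{-\min\psi}\,\|\mu_1-\mu_0\|<\infty.\tag{4}$$

Fix $\theta\in\mathbb R$. Define contractions on complex measures by $\mathcal R_t\varrho:=(e^{\mathrm i\theta w_t}\varrho)M_{[t+1]}$, and let
$$\varrho_t:=\mathcal R_{t-1}\cdots\mathcal R_0\mu_0,\qquad\epsilon_t:=\mathcal R_t\mu_{[t]}-\mu_{[t+1]}=\big((e^{\mathrm i\theta w_t}-e^{w_t})\mu_{[t]}\big)M_{[t+1]}.$$
For real $w$ we have $|e^{\mathrm i\theta w}-e^w|\le C_\theta|e^w-1|$. Hence
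$$\|\epsilon_t\|\le C_\theta\|\mu_{[t+1]}-\mu_{[t]}\|\le C_\theta\int_{\gamma_t}^{\gamma_{t+1}}\mu_s(|\ell_s|)\,ds.\tag{5}$$
Telescoping gives $\varrho_t-\mu_{[t]}=\sum_{j<t}\mathcal R_{t-1}\cdots\mathcal R_{j+1}\epsilon_j$. For every fixed $n$, it follows that
$$\max_t\|\varrho_t-\mu_{[t]}\|\le n\max_j\|\epsilon_j\|+\sum_{j\le T-n}\|\mathcal R_{j+n-1}\cdots\mathcal R_{j+1}\epsilon_j\|.\tag{6}$$
The first term tends to 0 by (4) and (5).

Terms with $\Delta_j=0$ vanish. Write the sum as the integral over $(0,1)$ of the step function which equals the $j$th term divided by $\Delta_j$ on $[\gamma_j,\gamma_{j+1})$, and 0 elsewhere. By (5), these step functions are dominated by conditional expectations of a fixed integrable function. They are therefore uniformly integrable.

Fix $s\in(0,1)$ and let $j$ be such that $s\in[\gamma_j,\gamma_{j+1})$. Then, in norm,
$$\Delta_j^{-1}(e^{\mathrm i\theta w_j}-e^{w_j})\mu_{[j]}\to(\mathrm i\theta-1)\,\ell_s\mu_s.$$
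Indeed, the $\mu_0$-densities converge pointwise. They are dominated by $C(1+|\ell|)(e^{s_1\ell}+e^{s_2\ell})$ with $0<s_1<s<s_2<1$, which is integrable. Moreover, each of $\mathcal R_{j+1},\dots,\mathcal R_{j+n-1}$ converges strongly to $\varrho\mapsto\varrho M_s$ on measures $\varrho\ll\mu_0$. The sum in (6) therefore converges to
$$|\mathrm i\theta-1|\int_0^1\|(\ell_s\mu_s)M_s^n\|\,ds.$$

Since $\ell_s$ is centred, the integrand is at most $\int|\ell_s(z)|\,\|M_s^n(z,\cdot)-\mu_s\|\,\mu_s(dz)$. By ergodicity and (4), the integral tends to 0 as $n\to\infty$. Thus $\max_t\|\varrho_t-\mu_{[t]}\|\to0$.

The case $\theta=0$ is the first claim. Taking total masses at $t=T$ gives $\mathbb E_Fe^{\mathrm i\theta W}\to1$ for every $\theta$, which is the second. ∎

### 7.2 Proofs of Theorems 2 and 3

The proofs use Proposition 3 and Lemmas 2 and 3, which are at the end of this subsection.

**Proof of Theorem 2.** On a tied edge, let $F^{XY}$ be the law of $(X(Z_0),Y(Z_{T-1}))$ under $F$. Let $\vartheta_T(\mathbf x,\mathbf y)\in[0,1]$ be the conditional expectation of $(1-e^W)_+$ given this pair. Then $J_T=a(1-\vartheta_T)F^{XY}$. By Proposition 3(b), $\|F^{XY}-\pi_k\otimes\pi_{k+1}\|=O(1/T)$.

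Let $\widehat P$ have flow $(1-\vartheta_T)J_{\rm ideal}$ on tied edges and $J_{\rm ideal}$ on the others. By the above and Lemma 2, its flows are within $O(1/T)$ of those of $P_T$. By Proposition 1, replacing $P_T$ with $\widehat P$ changes the distances by $O(m/T)$, which is negligible in both statements.

Along the stationary ideal chain, let $\Theta_n$ be the value of $\vartheta_T$ if iteration $n$ crosses a tied edge, and 0 otherwise. Let $\Omega$ be the event that no switch across a tied edge is rejected up to iteration $m$. It has probability one under the ideal chain. On $\Omega$, the law of the $\widehat P$ chain has density $\prod_{n\le m}(1-\Theta_n)\le1$ with respect to the ideal law. The TV distance between the two laws is therefore
$$1-\mathbb E\prod_{n\le m}(1-\Theta_n).\tag{7}$$
It is attained by $\Omega$, which depends only on the labels. So (7) is also the distance between the label processes.

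We have $(1-e^W)_+\le1\wedge|W|$. Proposition 3(c) then gives $\mathbb E_F(\sqrt T(1-e^W)_+-R)_+\le C/R$ for $R>0$, and consequently $\sqrt T\,\mathbb E_F(1-e^W)_+\to\Phi'(0)\sigma_e$. A tied edge is crossed with probability $(1-\tau)\pi(k)$ at each iteration. Using Jensen's inequality and the bound on $F^{XY}$, we get
$$\sqrt T\,\mathbb E\Theta_1\to\Lambda,\qquad\limsup_T\mathbb E(\sqrt T\,\Theta_1-R)_+\le C/R.$$
With $m=1$ in (7), this proves the first statement.

For the second, replace $\Theta_n$ by $\Theta_n\wedge(R/\sqrt T)$. This changes (7), and the mean of $\sum_{n\le m}\Theta_n$, by at most $Cx/R+o(1)$. The truncated terms are uniformly small, and by Lemma 3 their sum has variance at most $CmR^2/T\to0$. The expectation of the truncated product is thus within $Cx/R+o(1)$ of $e^{-\Lambda x}$. Let $R\to\infty$. ∎

**Proof of Theorem 3.** Part (d) follows from the last statement of Lemma 2 and Proposition 1.

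For (a), Lemma 2 and $\eta_T=o(1/T)$ give
$$T(J_T-J_{\rm ideal})\to-\pi(i_e)\,\pi_{i_e}\otimes(G_e\pi_{j_e})$$
in norm. This limit has norm $\pi(i_e)\|G_e\|_1$. One of its marginals has the same norm and the other is zero. Apply Proposition 1.

For (b) and (c), fix a small $\delta\le1/2$ depending only on the $r_e$. Let $\widetilde P$ be the kernel defined by the flows $\widetilde J_T$ of Lemma 2. Replacing $P_T$ with $\widetilde P$ changes the distances by at most $Cm\eta_T$. On an edge, and omitting the subscript $e$, the kernel $\widetilde P$ acts as follows.

- A switch from $i$ to $j$ is always accepted, and the new parameter has law $(1+h_T)\pi_j$.
- A switch from $(j,\mathbf y)$ to $i$ is accepted with probability $r(1+h_T(\mathbf y))$, and the new parameter has law $\pi_i$.

*Part (b).* Since $p>4$, we can take $\eta_T=o(T^{-2})$, so $m\eta_T\to0$. We have $\widetilde P(\xi,d\xi')=(1+S_T(\xi,\xi'))P_{\rm ideal}(\xi,d\xi')$, where:

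- $S_T=h_T(\mathbf y)$ for an accepted switch in either direction, $\mathbf y$ being the parameter in model $j$;
- $S_T=-rh_T(\mathbf y)/(1-r)$ for a rejected switch from $(j,\mathbf y)$ to $i$;
- $S_T=0$ otherwise.

For small $\delta$ we have $|S_T|\le1/2$. Under the stationary ideal chain, the variables $S_{T,n}:=S_T(\xi(n-1),\xi(n))$ are martingale differences. Moreover, $TS_T\to S$ in $L^2$, where $S$ is obtained by replacing $h_T$ with $-G$. Adding the contributions of the three types of move on each edge gives
$$\mathbb ES^2=\frac{1-\tau}2\sum_e\Big[\pi(i_e)+\pi(j_e)\Big(r_e+\frac{r_e^2}{1-r_e}\Big)\Big]\|G_e\|_2^2=\mathcal I.$$

The ideal chain is ergodic by Lemma 3. By orthogonality, $\sum_{n\le m}S_{T,n}$ differs from $T^{-1}\sum_{n\le m}S(\xi(n-1),\xi(n))$ by $o(1)$ in $L^2$. Stationary ergodic square-integrable martingale differences satisfy the central limit theorem (Billingsley, 1961), so
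$$\sum_{n\le m}S_{T,n}\Rightarrow\mathcal N(0,x\mathcal I).$$
Since $T^2S_T^2\to S^2$ in $L^1$, the ergodic theorem gives $\sum_{n\le m}S_{T,n}^2\to x\mathcal I$ in $L^1$. Also $m\,\mathbb E|S_T|^3\to0$, because $T^2S_T^2$ is uniformly integrable while $S_T$ is bounded and tends to 0 in probability.

The log-likelihood ratio $\sum_{n\le m}\log(1+S_{T,n})$ thus converges in law to a variable $\Xi\sim\mathcal N(-x\mathcal I/2,\,x\mathcal I)$. The TV distance converges to $\mathbb E(1-e^\Xi)_+=2\Phi(\sqrt{x\mathcal I}/2)-1$.

*Part (c), upper bound.* At a given label, write the acceptance probability of $\widetilde P$ as $\bar\alpha+\tilde\alpha(\mathbf x)$, where $\bar\alpha$ is the ideal one. The pair $(\bar\alpha,\tilde\alpha)$ equals $(1,0)$ towards a more probable model, $(r,rh_T)$ towards a less probable one, and $(0,0)$ if the label points outside $\mathcal K$.

For the stationary $\widetilde P$ chain, let $1+\phi_n$ be the conditional density of the parameter at iteration $n$ given the labels up to iteration $n$. This density and the norms below are taken with respect to $\pi_k$, where $k$ is the current model. We have $\phi_0=0$, and the conditional acceptance probability is $\bar\alpha+\pi_k(\phi_n\tilde\alpha)$. We claim that
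$$\sup_n\mathbb E\|\phi_n\|_2^2\le C/T^2.\tag{8}$$

After an accepted switch, $\|\phi_{n+1}\|_2\le C/T$. After a parameter update or a reversal at an end of $\mathcal K$, $\|\phi_{n+1}\|_2\le\|\phi_n\|_2$.

The remaining case is a rejected switch towards a less probable model. Given an attempt, it has conditional probability
$$\varpi:=1-r-\pi_k((1+\phi_n)\tilde\alpha)\ge1-r-\delta.$$
By Bayes' formula, $\varpi\phi_{n+1}$ is then the centred version of $(1-r-\tilde\alpha)\phi_n-\tilde\alpha$. With $r_*:=\min_er_e$ and $\delta$ small enough,
$$\varpi\|\phi_{n+1}\|_2^2\le\frac{\big[(1-r+\delta)\|\phi_n\|_2+C/T\big]^2}{1-r-\delta}\le\Big(1-\frac{r_*}2\Big)\|\phi_n\|_2^2+\frac C{T^2}.$$

Let $\mathcal V_n:=(1+r_*/2)\|\phi_n\|_2^2$ if the label points outside $\mathcal K$, and $\mathcal V_n:=\|\phi_n\|_2^2$ otherwise. Reversing a label that points outside gives one that points inside. Both $(1-r_*/2)(1+r_*/2)$ and $(1+r_*/2)^{-1}$ are at most $1-r_*^2/4$. Hence
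$$\mathbb E\mathcal V_{n+1}\le\big[1-(1-\tau)r_*^2/4\big]\,\mathbb E\mathcal V_n+C/T^2,$$
which proves (8).

Under the ideal sampler the labels form a Markov chain. Given the past labels, the $\chi^2$ divergence of the law of the next label under $\widetilde P$ from its ideal law is at most $C\pi_k(\phi_n\tilde\alpha)^2\le CT^{-2}\|\phi_n\|_2^2$. By the chain rule and (8), the Kullback–Leibler divergence between the label processes is at most $Cm/T^4$. Pinsker's inequality gives
$$d_T^{\rm lab}(m)\le C\sqrt m/T^2+Cm\eta_T.$$
Since $p>8$, we can take $\eta_T=o(T^{-4})$. The stated bound follows for $m\le T^4$, and it is trivial for $m>T^4$.

*Part (c), lower bound.* Let $e=\{i,j\}$ be the edge in the statement and let $\nu:=j-i$. Let $\bar\alpha+\tilde\alpha$ be the acceptance probability at the label $(j,\nu)$. Since $j$ is a local mode, $\bar\alpha<1$.

Let $\mathcal A_1$ be the label pattern $(i,\nu),(j,\nu),(j,-\nu)$, and let $\mathcal A_2$ be this pattern followed by $(i,-\nu)$. Set $c_1:=\pi(i)(1-\tau)^2/2$ and $c_2:=(1-\tau)rc_1$. The stationary probabilities of the patterns under $\widetilde P$ satisfy
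$$\mathbb P(\mathcal A_1)/c_1=1-\bar\alpha-\pi_j(h_T\tilde\alpha),$$
$$\begin{aligned}\mathbb P(\mathcal A_2)/c_2&=\pi_j\big((1+h_T)^2(1-\bar\alpha-\tilde\alpha)\big)\\&=(1-\bar\alpha)(1+\|h_T\|_2^2)-2\pi_j(h_T\tilde\alpha)-\pi_j(h_T^2\tilde\alpha).\end{aligned}$$
The last term is $o(T^{-2})$, because $T^2h_T^2$ is uniformly integrable while $\tilde\alpha$ is bounded and tends to 0 in probability. The ideal probabilities are obtained by setting $h_T=\tilde\alpha=0$.

The means of the bounded statistic $1_{\mathcal A_2}/c_2-2\cdot1_{\mathcal A_1}/c_1$ under the two chains therefore differ by
$$(1-\bar\alpha)\|G_e\|_2^2\,T^{-2}+o(T^{-2}).$$
By Lemma 3, its average over a run of length $m$ has variance at most $C/m$ under both chains. Take $m=\lfloor xT^4\rfloor$, so that $m\eta_T\to0$. Chebyshev's inequality gives $\liminf_Td_T^{\rm lab}(m)\ge1-C/x$. As $d_T^{\rm lab}$ is non-decreasing in $m$ and $x$ is arbitrary, the claim follows. ∎

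**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. Consider an edge without a tie, with coordinates ordered as $(i,j)$, and fix $\delta\in(0,1)$ with $r(1+\delta)\le1$. There are centred functions $h_T\in L^2(\pi_j)$ such that $|h_T|\le\delta$, $Th_T\to-G_e$ in $L^2(\pi_j)$, and*
$$\|J_T-\widetilde J_T\|\le C\eta_T,\qquad\text{where}\quad\widetilde J_T:=\pi(i)\;\pi_i\otimes[(1+h_T)\pi_j].$$
*If $\Gamma$ is constant near 0 and near 1, then $\|J_T-J_{\rm ideal}\|\le C\eta_T$.*

**Proof.** Exchanging the ends of the bridge replaces $(\ell,s,\Gamma(u),F,W)$ with $(-\ell,1-s,1-\Gamma(1-u),B,-W)$ and preserves the assumptions. We may thus suppose that $i=k$.

The measures $aF\wedge bB$ and $aF$ differ in norm by at most $aF(W<\log r)\le C\eta_T$. Let $h_T^0:=\mathbb E_{\mu_1}[f_T\mid Y]$. By Proposition 3(b), the last statement of the lemma holds, and $h_T^0$ has all the required properties except the bound by $\delta$.

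The density of $Y(Z_{T-1})$ under $F$ with respect to $\pi_j$ is $\mathbb E_B[e^{-W}\mid Y(Z_{T-1})]$. It is within $C\eta_T$ of $1+h_T^0$ in $L^1$. By Jensen's inequality and Proposition 3(a),
$$\begin{aligned}\pi_j\big((|h_T^0|-\delta/2)_+\big)&\le\mathbb E_B\big(|e^{-W}-1|-\delta/2\big)_++C\eta_T\\&\le(F+B)\big(|W|>\log(1+\delta/2)\big)+C\eta_T\le C\eta_T.\end{aligned}$$
Define $h_T$ by clipping $h_T^0$ to $[-\delta/2,\delta/2]$ and subtracting the mean, which is $O(\eta_T)=o(1/T)$. This changes $h_T^0$ by $O(\eta_T)$ in $L^1$. Clipping the $L^2$-convergent sequence $Th_T^0$ at $\pm T\delta/2$ does not change its limit. ∎

**Lemma 3.** *Let $\mathcal K$ be finite, and let $P$ be defined by flows $J\ge J_{\rm ideal}/2$. The stationary chain is ergodic. For every square-integrable function $f$ of four consecutive states,*
$${\rm Var}\Big[\sum_{n<m}f(\xi(n),\dots,\xi(n+3))\Big]\le Cm\,\mathbb Ef^2,$$
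*where $C$ depends only on $\tau$ and the probabilities $\pi(k)$.*

**Proof.** For $g\in L^2(\bar\pi)$, stationarity gives $\bar\pi(g\,(g-Pg))=\frac12\mathbb E[g(\xi(1))-g(\xi(0))]^2$.

Since $J_{\rm ideal}$ is a product measure, the accepted moves between two labels contribute at least a constant times the sum of three terms: the conditional variance of $g$ at each of the two labels, and the squared difference of its conditional means. The reversals at the ends of $\mathcal K$ contribute at least a constant times the squared difference of the corresponding conditional means. These moves connect all the labels, and every label is an endpoint of an accepted move. Hence $\bar\pi(g\,(g-Pg))\ge c\,{\rm Var}_{\bar\pi}(g)$.

It follows that the chain is ergodic. By the Lax–Milgram lemma, ${\rm Id}-P$ has an inverse of norm at most $1/c$ on centred functions.

Let $f$ be centred. Then $f-\mathbb E[f\mid\xi(n)]$ is a sum of three martingale differences, each of which forms an orthogonal sequence in $n$. Furthermore, $\mathbb E[f\mid\xi(n)]=(g-Pg)(\xi(n))$ for some $g$ with $\|g\|_2\le\|f\|_2/c$. This is the sum of the telescoping term $g(\xi(n))-g(\xi(n+1))$ and the martingale difference $g(\xi(n+1))-Pg(\xi(n))$. The bound follows. ∎

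### 7.3 Proof of Proposition 3

We use a time-inhomogeneous version of the operator perturbation method of Nagaev (1957) and Lezaud (1998), with the path killed where $|\ell|$ is large. Tracking bounds in changing $L^2$ norms on finite spaces appear in Costa et al. (2026).

**Step 1: truncation.** Let $A:=\{|\ell|\le L\}$ and $\omega:=(\mu_0+\mu_1)(A^c)^{1/2}$. In the three cases of (2), take respectively $L=T/(\log T)^2$, $L=\sqrt T$ and $L=1\vee\|\ell\|_\infty$. For large $T$, Markov's inequality gives
$$1\le L=o(T),\qquad\omega+e^{-cT/L}\le C\eta_T=o(1/T).$$
Let $\mathcal E:=\{Z_0,\dots,Z_{T-1}\in A\}$. We have $\mu_s\le C(\mu_0+\mu_1)$ and $\psi\in\mathcal C^2[0,1]$. Therefore
$$|w_t|\le C\Delta_t(1+|\ell|),\qquad|\mu_{[t]}(w_t)|\le C\Delta_t^2,\qquad\Delta_t\le C/T.\tag{9}$$

**Step 2: a recursion.** We work in complex $L^2(\mu_0)$, with the bilinear pairing $\langle f,g\rangle:=\mu_0(fg)$. Define
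$$\mathsf e_s:=(d\mu_s/d\mu_0)^{1/2},\qquad\widehat M_sf:=\mathsf e_sM_s(f/\mathsf e_s),\qquad M_s^\circ f:=\widehat M_sf-\langle f,\mathsf e_s\rangle\mathsf e_s.$$
The operator $M_s^\circ$ has norm at most $\rho$ and annihilates $\mathsf e_s$. For bounded $f$, the maps $s\mapsto\mathsf e_sf$ and $s\mapsto\mathsf e_sM_sf$ are continuous in $L^2(\mu_0)$. By density, $s\mapsto M_s^\circ$ is strongly continuous. The map $s\mapsto\ell_s\mathsf e_s$ is also continuous, and hence so is $V$.

For $\lambda\in\mathbb C$, let $\mathsf e_{[t]}\varphi_t$ be the $\mu_0$-density of the measure
$$\mathbb E_F\Big[\prod_{j<t}1_A(Z_j)e^{\lambda w_j(Z_j)};\ Z_t\in\cdot\,\Big].$$
By reversibility, $\varphi_{t+1}=\widehat M_{[t+1]}D_t\varphi_t$, where $D_t$ is multiplication by $1_Ae^{(\lambda-1/2)w_t}$.

Write $\varphi_t=\beta_t\mathsf e_{[t]}+v_t$ with $\beta_t:=\langle\varphi_t,\mathsf e_{[t]}\rangle$. Then $\beta_0=1$, $v_0=0$ and $\beta_T=\mathbb E_F[e^{\lambda W};\mathcal E]$. The recursion becomes
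$$\beta_{t+1}=(1+\chi_t)\beta_t+\langle\zeta_t,v_t\rangle,\qquad v_{t+1}=M_{[t+1]}^\circ(D_tv_t+\beta_t\zeta_t'),\tag{10}$$
where
$$\zeta_t:=(1_Ae^{\lambda w_t}-1)\mathsf e_{[t]},\qquad\chi_t:=\langle\zeta_t,\mathsf e_{[t]}\rangle,\qquad\zeta_t':=D_t\mathsf e_{[t]}-\mathsf e_{[t+1]}=(1_Ae^{(\lambda-1)w_t}-1)\mathsf e_{[t+1]}.$$

Suppose that $(1+|{\rm Re}\,\lambda|)L/T\le c_0$ for a small enough constant $c_0$. By (9), the real parts of all the exponents above are then small on $A$. In particular, $\|M_{[t+1]}^\circ D_t\|\le\rho_1:=(1+\rho)/2$. We also have
$$\chi_t=\mu_{[t]}\big(1_A(e^{\lambda w_t}-1-\lambda w_t)\big)+\lambda\mu_{[t]}(w_t)-\mu_{[t]}\big(1_{A^c}(1+\lambda w_t)\big).\tag{11}$$
Taylor's formula, (9) and the Cauchy–Schwarz inequality give
$$\|\zeta_t\|_2\le C\Big(\omega+\frac{|\lambda|}T\Big),\quad\|\zeta_t'\|_2\le C\big(\omega+(1+|\lambda|)\Delta_t\big),\quad|\chi_t|\le C\Big(\omega+\frac{|\lambda|}T\Big)^2+\frac{C|\lambda|}{T^2}.\tag{12}$$
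With $\kappa:=(1+|\lambda|)/T$, it follows that
$$|\beta_{t+1}-\beta_t|\le C_1\kappa^2|\beta_t|+C_1\kappa\|v_t\|_2,\qquad\|v_{t+1}\|_2\le\rho_1\|v_t\|_2+C_1\kappa|\beta_t|.\tag{13}$$

When ${\rm Re}\,\lambda=0$ we have $|\beta_t|\le1$, and so
$$\|v_t\|_2\le C\kappa,\qquad|\beta_{t+1}-\beta_t|\le C\kappa^2.\tag{14}$$
When $\lambda=0$, (10) and (12) improve the last bound to $C\omega/T$. Summing over $t$ gives
$$F(\mathcal E^c)\le C\omega.\tag{15}$$

**Step 3: tail bounds.** For real $\lambda$, (13) shows that $|\beta_t|+C_1(1-\rho_1)^{-1}\kappa\|v_t\|_2$ grows by a factor of at most $1+C\kappa^2$ per step. Thus
$$\mathbb E_F[e^{\lambda W};\mathcal E]\le\exp\{C(1+\lambda^2)/T\}.$$
Take $\lambda=\pm c'T/L$ with $c'$ small enough, depending on $x$. Markov's inequality and $L\ge1$ give $F(|W|>x,\ \mathcal E)\le Ce^{-cT/L}$. Together with (15), this proves (a) for $F$. Exchanging the ends of the bridge proves it for $B$.

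By (14) and (15), $|\mathbb E_Fe^{\mathrm i\theta W}-1|\le C(1+\theta^2)/T$ for all real $\theta$. For $x\le1$, the truncation inequality for characteristic functions gives
$$F(|W|>x)\le\frac x2\int_{-2/x}^{2/x}|1-\mathbb E_Fe^{\mathrm i\theta W}|\,d\theta\le\frac C{Tx^2}.$$
This is the bound in (c).

**Step 4: the first-order term of $v_t$.** Let $\lambda=\mathrm i\theta\sqrt T$ with $\theta\in\mathbb R$ fixed, possibly zero. Let $t\le T-1$ satisfy $t/T\to u\in(0,1]$, and put $s:=\Gamma(u)$. Unrolling (10),
$$v_t=\sum_{n=1}^t\beta_{t-n}\,(M_{[t]}^\circ D_{t-1})\cdots(M_{[t-n+2]}^\circ D_{t-n+1})\,M_{[t-n+1]}^\circ\,\zeta_{t-n}'.$$
The $n$th term has norm at most $C\kappa\rho_1^{n-1}$.

For fixed $n\ge0$, we have $D_{t-n}\to{\rm Id}$ and $M_{[t-n]}^\circ\to M_s^\circ$ strongly, and $\beta_{t-n}-\beta_t\to0$. Moreover, $Tw_{t-n}\to\Gamma'(u)\ell_s$ pointwise. Dominated convergence on $A$, together with $T\omega\to0$ off $A$, gives
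$$\frac{T\zeta_{t-n}'}{\lambda-1}\to\Gamma'(u)\,\ell_s\mathsf e_s\quad\text{in }L^2(\mu_0).\tag{16}$$
Passing to the limit term by term in the series yields
$$\frac{Tv_t}{\lambda-1}-\beta_t\,\Gamma'(u)\,\mathsf e_sM_sg_s\to0\quad\text{in }L^2(\mu_0).\tag{17}$$

**Step 5: the normal limit.** Take $\theta\ne0$ in Step 4. The argument for (16) also gives $\sqrt T\zeta_t\to\mathrm i\theta\,\Gamma'(u)\ell_s\mathsf e_s$. Equation (11) gives $T\chi_t\to-\frac12\theta^2\Gamma'(u)^2\mu_s(\ell_s^2)$. Define
$$\iota_t:=T(\beta_{t+1}-\beta_t)+\tfrac12\theta^2\,\Gamma'(t/T)^2\,V(\gamma_t)\,\beta_t.$$
By (10) and (17), $\iota_{\lfloor uT\rfloor}\to0$ for each $u\in(0,1)$. By (14), the $\iota_t$ are uniformly bounded. Consequently,
$$\Big|\beta_T-\prod_{t<T}\Big(1-\frac{\theta^2\,\Gamma'(t/T)^2\,V(\gamma_t)}{2T}\Big)\Big|\le\frac1T\sum_{t<T}|\iota_t|\to0.$$
The product converges to $e^{-\theta^2\sigma_e^2/2}$. In view of (15), this completes the proof of (c).

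**Step 6: the law of the endpoint.** From now on $\lambda=0$. The measure $F(Z_{T-1}\in\cdot\,,\ \mathcal E)$ has $\mu_1$-density $D_{T-1}\varphi_{T-1}/\mathsf e_1$ and mass $\beta_T$. Let $f_T$ be this density minus $\beta_T$. It is centred, and by (15),
$$\|F_{T-1}-(1+f_T)\mu_1\|\le2F(\mathcal E^c)\le C\omega.$$
Furthermore,
$$\mathsf e_1f_T=(\beta_{T-1}-\beta_T)\,\mathsf e_1+\beta_{T-1}\zeta_{T-1}'+D_{T-1}v_{T-1}.$$
The first term is $O(\omega)$. By (16) and (17) with $u=1$,
$$Tf_T\to-\Gamma'(1)(\ell_1+M_1g_1)=-\Gamma'(1)g_1\quad\text{in }L^2(\mu_1).$$

If $\Gamma$ is constant near 1, then $\Delta_t=0$ during the last $cT$ steps. There $\|\zeta_t'\|_2\le C\omega$ by (12). Recursion (10) then gives $\|f_T\|_2\le C(\rho_1^{cT}+\omega)\le C\eta_T$.

**Step 7: decoupling of the two endpoints.** To finish the proof of (b), it remains to show that
$$\|{\rm Law}_F(Z_0,Z_{T-1})-\mu_0\otimes F_{T-1}\|\le C(e^{-cT}+\omega).\tag{18}$$

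Let $\varepsilon:=1/2000$. We cut the path into blocks of a fixed length $n$. For a block starting at time $t$, let $Q:=M_{[t+1]}\cdots M_{[t+n]}$. Let $Q^A\le Q$ be the same kernel restricted to paths with $Z_t,\dots,Z_{t+n-1}\in A$, and let $\partial(z):=1-Q^A1(z)$ be the lost mass.

We can choose $n$ such that, for all large $T$ and all blocks,
$$\int\mu_{[t]}(dz)\,\|Q(z,\cdot)-\mu_{[t]}\|\le\varepsilon,\qquad\|Q^A-\mu_{[t+n]}\|_{L^2(\mu_{[t+n]})\to L^2(\mu_{[t]})}\le\varepsilon.\tag{19}$$
For the first bound, $H_n\to0$ uniformly on $[0,1]$ by Dini's theorem, and the map in (3) is uniformly continuous. For the second, start recursion (10) at time $t$ from an arbitrary unit vector. Then (13) gives $|\beta_{t+n}-\beta_t|\le C_n/T$ and $\|v_{t+n}\|_2\le\rho_1^n+C_n/T$, which is the adjoint form of the claim. Applying the second bound to the constant function gives $\mu_{[t]}(\partial)\le\varepsilon$.

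For two starting points $z,z'$, define
$$\mathfrak m:=Q^A(z,\cdot)\wedge Q^A(z',\cdot),\qquad U((z,z'),\cdot):=Q^A(z,\cdot)\otimes Q^A(z',\cdot)-\mathfrak m\otimes\mathfrak m.$$
Then $0\le U\le Q^A\otimes Q^A$, and
$$U1(z,z')\le2(1-\|\mathfrak m\|)\le\|Q(z,\cdot)-Q(z',\cdot)\|+2\partial(z)+2\partial(z').$$
Hence $\mu_{[t]}^{\otimes2}(U1)\le6\varepsilon$. By (19), $Q^A\otimes Q^A$ is within $2\varepsilon+\varepsilon^2\le3\varepsilon$ of $\mu_{[t+n]}^{\otimes2}$ in operator norm.

Take non-negative unit vectors $f\in L^2(\mu_{[t]}^{\otimes2})$ and $g\in L^2(\mu_{[t+n]}^{\otimes2})$. We have
$$f\otimes g\le64+(f1_{f>8})\otimes g+f\otimes(g1_{g>8}),$$
and the functions $f1_{f>8}$ and $g1_{g>8}$ have mean at most $1/8$. Therefore
$$\mu_{[t]}^{\otimes2}(f\,Ug)\le64\cdot6\varepsilon+2\big(\tfrac18+3\varepsilon\big)\le\tfrac12.$$
Thus $U$ has operator norm at most $1/2$.

Now couple $Q(z,\cdot)$ and $Q(z',\cdot)$ as follows. Start from their product and replace its component $\mathfrak m\otimes\mathfrak m$ by the measure on the diagonal with the same marginals. The rest of this coupling consists of $U((z,z'),\cdot)$ and a part of mass at most $\partial(z)+\partial(z')$.

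Run two paths from independent $\mu_0$-distributed points, using this coupling in each block and keeping them together once they meet. If they have not met after $n_T:=\lfloor(T-1)/n\rfloor$ blocks, one of two things has happened.

- Every block used the component $U$. This has probability at most $2^{-n_T}$, by the operator bound.
- Some block used the remaining part, after all earlier blocks used $U$. Since $U\le Q^A\otimes Q^A$, the total probability of this is at most $2F(\mathcal E^c)$.

The left-hand side of (18) is at most twice the probability of not meeting. It is therefore at most $2^{1-n_T}+4F(\mathcal E^c)$. With (15), this proves (18) and completes the proof of Proposition 3. ∎
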